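\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}_\pi}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lmin}{\lambda_{\min}}
\title{A Convergence Analysis of the Adaptive Metropolis Algorithm without the Covariance Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Adaptive Metropolis (AM) algorithm samples from a density on $\R^d$ with a random walk whose proposal covariance is estimated from its own past. Its convergence theory relies on a safeguard, such as adding a multiple of the identity, that keeps this estimate away from singular matrices. In 2011, Vihola asked whether the estimate can collapse when the safeguard is removed, and ruled this out in dimension one. Our question is: \textit{Does AM converge in every dimension with no safeguard at all?} We prove that it does for positive, locally regular targets that have all moments and satisfy a weighted Poincar\'e inequality. The covariance estimate converges almost surely to the target covariance, ergodic averages converge at rate $t^{-1/2+\epsilon}$, and a central limit theorem holds with the variance of the sampler that knows the target covariance in advance. The proof follows the two-step scheme that Mitra used to remove the projection from TD learning: bound the iterates by induction, then feed the bound back into the analysis. To close the induction, we use the fact that the AM update preserves volume.
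\end{abstract}

\section{Introduction}
We consider the problem of sampling from a probability density $\pi$ on $\R^d$ that is known up to a constant. The random walk Metropolis (RWM) algorithm proposes a Gaussian step and then accepts or rejects it. It works well when the covariance of the step resembles that of $\pi$, which is \emph{unknown}. Haario, Saksman and Tamminen~\cite{HST} proposed to estimate this covariance on-line from the samples drawn so far. Their Adaptive Metropolis (AM) algorithm is the prototype of adaptive Markov chain Monte Carlo. It is a stochastic approximation scheme with Markovian noise, in which the iterate determines how fast the noise mixes. This feedback could be harmful. If the estimate becomes small in some direction, the chain barely moves in that direction, and the estimate might shrink further. To exclude such a \emph{collapse}, a matrix $\varepsilon_0 I$ is added to the estimate in~\cite{HST}. Our goal is to analyze the algorithm with $\varepsilon_0=0$.

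\medskip
\textbf{Related Work.} For $\varepsilon_0>0$, a strong law of large numbers was proved in~\cite{HST} for bounded densities with bounded support. Andrieu and Moulines~\cite{AM06} treated unbounded supports using reprojections, and Atchad\'e and Fort~\cite{AF10} treated heavier tails with the parameter confined to a compact set. Saksman and Vihola~\cite{SV10} removed the \emph{upper} constraint on the covariance for targets with super-exponential tails and regular contours; see also~\cite{FMP11,ATV15}. These results keep the lower bound. Another safeguard is to mix the adaptive proposal with a fixed one~\cite{RR09,BRR11}. General accounts of the theory are given in~\cite{RR07,LV24}.

The closest work is Vihola's paper \emph{Can the Adaptive Metropolis algorithm collapse without the covariance lower bound?}~\cite{Vihola}. It studies the improper flat target, and it excludes collapse when the proposal has a fixed component. For the unmodified algorithm and a proper target, it excludes collapse when $d=1$ and $\log\pi$ is uniformly continuous. For $d\ge2$, the estimate can be too large in one direction and too small in another, and we know of no convergence proof, even for a Gaussian target. This is the question we address: \emph{Does AM converge in every dimension with no safeguard at all?}

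A similar question arises in reinforcement learning, where the safeguard is a projection. Mitra~\cite{Mitra} removed it from the analysis of temporal-difference (TD) learning by an induction: a bound in expectation on all past iterates controls the Markovian noise, and this control gives the same bound for the next iterate. Later projection-free analyses include~\cite{LSBV26,LO26}. In these works the Markov chain does not depend on the iterate.

\medskip
\textbf{Our Contribution.} We give a positive answer for a broad class of targets. Theorem~\ref{thm:bounded} needs no assumption on mixing. It shows that the eigenvalues of the estimate eventually lie between $t^{-\epsilon}$ and $t^{\epsilon}$, and that they stay above a positive constant if $\log\pi$ is uniformly continuous. The latter statement extends Vihola's theorem to all dimensions, for targets with all moments and the original weights $1/t$. Under a weighted Poincar\'e inequality, Theorem~\ref{thm:rate} shows that the estimate converges to the covariance of $\pi$, and gives a strong law with rate $t^{-1/2+\epsilon}$. Theorem~\ref{thm:clt} adds convergence in total variation and a central limit theorem.

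The proof has the inductive structure of~\cite{Mitra}, but the noise must be controlled differently, because there is no mixing time to work with. A Metropolis step preserves $\pi$, and the update of the unnormalized mean and covariance preserves Lebesgue measure. The product of these two measures is therefore invariant for the whole adaptive algorithm. As a result, spectral estimates for a stationary, non-adaptive chain also hold for AM, up to a factor equal to the \emph{volume} of the region that the parameter can occupy. The induction hypothesis makes this volume polynomial in $t$. A polynomial factor is harmless in our tail bounds, so the hypothesis reproduces itself.

\medskip
\textbf{Motivation and Applications.} The constant $\varepsilon_0$ has to be chosen relative to the smallest scale of the target, which is part of what the algorithm is meant to learn. It also breaks affine equivariance and changes the limiting proposal. Our results show that it can be dropped. They cover some targets for which RWM is not geometrically ergodic, and the technique also applies to adaptation rules that are discontinuous. We discuss both points in Section~\ref{sec:applications}.

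\section{Background on the Adaptive Metropolis Algorithm}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order, and $u^{\otimes2}=uu^\top$. The target $\pi$ is a positive probability density on $\R^d$, and we use the same letter for its law. Its mean and covariance are $M^*$ and $S^*$. We write $\pi(f)=\int f\,d\pi$, and $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$ for the norm and inner product of $L^2(\pi)$.

For $\Sigma\succ0$, let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$. The RWM kernel $P_\Sigma$ proposes $y\sim N(x,\Sigma)$, moves there with probability $\min\{1,\pi(y)/\pi(x)\}$, and otherwise stays at $x$. It is reversible with respect to $\pi$, and its Dirichlet form is
\[
\mc E_\Sigma(f)\triangleq\langle f,(I-P_\Sigma)f\rangle_\pi=\frac12\iint (f(x)-f(y))^2\min\{\pi(x),\pi(y)\}\,\varphi_\Sigma(x-y)\,dx\,dy .
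\]

\textbf{The AM Algorithm.} Fix a scale $\sigma>0$. Start at a time $t_1\ge1$ from any state $(X_{t_1},M_{t_1},S_{t_1})$ with $S_{t_1}\succ0$. For $t\ge t_1$, draw $X_{t+1}\sim P_{\sigma^2S_t}(X_t,\cdot)$ and set
\begin{equation}\label{eq:AM}
M_{t+1}=M_t+\frac{X_{t+1}-M_t}{t+1},\qquad S_{t+1}=S_t+\frac{c_t\,(X_{t+1}-M_t)^{\otimes2}-S_t}{t+1}.
\end{equation}
Here $c_t\in[\frac{t}{t+1},1]$ is deterministic. The choice $c_t=\frac t{t+1}$ gives the recursion for the empirical covariance, and $c_t=1$ gives the version in~\cite{SV10,Vihola}. Nothing is added to $S_t$, and nothing is projected.

Our assumptions involve a function $\rho$ such that $1/\rho(x)$ is a length over which $\pi$ is roughly constant near $x$. Examples are given in Section~\ref{sec:applications}.

\begin{assumption}\label{ass:reg}
There are a constant $b\ge2$ and a measurable function $\rho(x)\ge\max\{1,|x|\}$ such that $\pi(\rho^p)<\infty$ for all $p\ge1$, and
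\[
|y-x|\le1/\rho(x)\quad\Longrightarrow\quad b^{-1}\le\pi(y)/\pi(x)\le b\ \text{ and }\ \rho(y)\le b\rho(x).
\]
\end{assumption}

\begin{assumption}\label{ass:poincare}
$\Var(g)\le b\int\rho^2|\nabla g|^2\,d\pi$ for all smooth, compactly supported $g$.
\end{assumption}

Assumption~\ref{ass:reg} is in force throughout. Assumption~\ref{ass:poincare} is used only where stated. We write $K_R\triangleq\{x:\rho(x)\le R\}$, and we let $\mc L$ be the set of measurable $f:\R^d\to\R$ with $\pi(|f|^p)<\infty$ for all $p\ge1$.

\section{Convergence Analysis}\label{sec:analysis}
We first collect some preliminary facts. For every $z\in\R^d$, a direct computation gives
\begin{equation}\label{eq:identity}
\tfrac{k}{k+1}(X_{k+1}-M_k)^{\otimes2}=k(M_k-z)^{\otimes2}+(X_{k+1}-z)^{\otimes2}-(k+1)(M_{k+1}-z)^{\otimes2}.
\end{equation}
Summing over $k$ with $z=M_{n'}$ and using \eqref{eq:AM}, we get, for $n<n'$,
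\begin{equation}\label{eq:monotone}
n'S_{n'}\succeq nS_n+\sum_{k=n+1}^{n'}(X_k-M_{n'})^{\otimes2}.
\end{equation}
In particular, $tS_t$ is nondecreasing, so $S_t\succ0$ for all $t$.

We work with the unnormalized parameter $\theta_t\triangleq(tM_t,tS_t)$. It lies in the space $\Theta$ of pairs $(m,A)$ of a vector and a symmetric matrix, which has dimension $q\triangleq d(d+3)/2$. Let $\vol$ be Lebesgue measure on $\Theta$, and let $\Lambda\triangleq\pi\otimes\vol$. The pair $(X_t,\theta_t)$ is a time-inhomogeneous Markov chain:
\begin{equation}\label{eq:joint}
X_{t+1}\sim P_{t,\theta_t}(X_t,\cdot),\qquad\theta_{t+1}=\Phi_t(X_{t+1},\theta_t),
\end{equation}
where, for $\theta=(m,A)$,
\[
P_{t,\theta}\triangleq P_{\sigma^2A/t},\qquad\Phi_t(x,\theta)\triangleq\big(m+x,\ A+c_t(x-m/t)^{\otimes2}\big).
\]
If $A$ is not positive definite we set $P_{t,\theta}=P_I$; the algorithm never visits such parameters.

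\begin{definition}
A law for $(X_{t_0},\theta_{t_0})$ is a \emph{regular start} if, for some $C_0\ge1$, it has a density at most $C_0$ with respect to $\Lambda$, and $\rho(X_{t_0})$, $|M_{t_0}|$, $\|S_{t_0}\|$ and $\|S_{t_0}^{-1}\|$ are almost surely at most $C_0$.
\end{definition}

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:start}
For every initial state and every $\delta\in(0,1)$, there is a time $t_0$ at which the law of $(X_{t_0},\theta_{t_0})$ is a mixture that gives weight at least $1-\delta$ to a regular start.
\end{lemma}

The conclusions of Theorems~\ref{thm:bounded}--\ref{thm:clt} do not depend on any finite initial segment of the trajectory. By the Markov property, and since $\delta$ is arbitrary, it suffices to prove them for a regular start. \emph{We assume a regular start in all of the analysis below.} Constants in $O(\cdot)$ may depend on $d,\pi,\rho,b,\sigma,t_0,C_0$ and on fixed exponents, and in almost sure statements they may be random. A sequence is called \emph{negligible} if it is $O(n^{-p})$ for every $p$.

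The second lemma concerns a single RWM kernel. A \emph{slab of half-width $w$} is a set $\{x:|v^\top x-z|\le w\}$ with $|v|=1$ and $z\in\R$.

\begin{lemma}\label{lem:functional}
Let $R,L\ge1$ and $0\prec\Sigma\preceq L^2I$, and let $f\in L^2(\pi)$ vanish outside $K_R$.
\begin{enumerate}
\item[(a)] Let $r\in(0,1]$ be such that $b^{-1}\le\pi(y)/\pi(x)\le b$ whenever $x\in K_R$ and $|y-x|\le r$. Let $H$ be a slab of half-width $w\le r/(16bd)$, and suppose that $\Sigma\succeq\kappa w^2I$ with $\kappa>0$. Then
\[
\int_Hf^2\,d\pi\le\tfrac14\|f\|_\pi^2+C(d,b,\kappa)\,(L/r)^d\,\mc E_\Sigma(f).
\]
\item[(b)] If Assumption~\ref{ass:poincare} holds and $\Sigma\succeq R^{-2}I$, then $\Var(f)\le C(d,b)\,R^{d+4}L^d\,\mc E_\Sigma(f)$.
\end{enumerate}
\end{lemma}

Part (a) says that RWM leaves a slab that is a few steps wide at a rate that does not depend on how small the steps are.

Let us explain the difficulty. In~\cite{Mitra}, the noise is controlled by conditioning one mixing time into the past, over which the iterate hardly changes. Here the only a priori lower bound on $S_t$ is of order $1/t$. The mixing time can then be of order $t$ or more, and $S_t$ may change completely over such a period. We need estimates that hold without freezing the parameter. They come from the following observation.

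\begin{lemma}\label{lem:volume}
For all $t\ge t_0$, both $(X_t,\theta_t)$ and $(X_{t+1},\theta_t)$ have densities at most $C_0$ with respect to $\Lambda$. Thus, for $j\in\{t,t+1\}$ and measurable $E\subset\R^d$ and $G\subset\Theta$,
\begin{equation}\label{eq:main}
\boxed{\ \Prob(X_j\in E,\ \theta_t\in G)\le C_0\,\pi(E)\vol(G).\ }
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $(X_t,\theta_t)$ has density $p_t\le C_0$. Since each $P_{t,\theta}$ is reversible, $(X_{t+1},\theta_t)$ has density
\[
\tilde p_t(x,\theta)=[P_{t,\theta}\,p_t(\cdot,\theta)](x)\le C_0 .
\]
For fixed $x$, the map $\Phi_t(x,\cdot)$ translates $A$ by a function of $m$ and then translates $m$. It is therefore a bijection of $\Theta$ that preserves volume. Hence $(x,\theta)\mapsto(x,\Phi_t(x,\theta))$ is a bijection that preserves $\Lambda$, and $p_{t+1}(x,\Phi_t(x,\theta))=\tilde p_t(x,\theta)\le C_0$.
\end{proof}

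Since $\vol(\Theta)=\infty$, the bound \eqref{eq:main} is useful only if we can confine $\theta_t$, and $\theta_t$ depends on all past samples. Let
\[
Y_t\triangleq\max\{C_0,\rho(X_{t_0}),\dots,\rho(X_t)\},\qquad\mc B(n,R)\triangleq\{(m,A):|m|\le nR,\ \|A\|\le4nR^2\}.
\]
The updates \eqref{eq:AM} are convex combinations, so $|M_t|\le Y_t$ and $\|S_t\|\le4Y_t^2$. Consequently, for $R\ge1$,
\begin{equation}\label{eq:box}
t\le n,\ Y_t\le R\ \Longrightarrow\ \theta_t\in\mc B(n,R),\qquad\text{and}\qquad\vol(\mc B(n,R))=O\big((nR^2)^q\big).
\end{equation}
A bound on the past thus controls the next sample. This is the situation in which the induction of~\cite{Mitra} applies.

\begin{lemma}\label{lem:moments}
For every $p\ge1$, there is a constant $B_p$ such that $\E[\rho(X_t)^p]\le B_p\,t^{3q}$ for all $t\ge t_0$. Consequently, $\Prob(Y_{2n}>n^\epsilon)$ is negligible for every $\epsilon>0$.
\end{lemma}
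\begin{proof}
Let $\mu_t\triangleq\E[\rho(X_t)^p]$. Suppose that $\mu_k\le B$ for $t_0\le k\le t$, where $B\ge C_0^p$. Then $\E[Y_t^p]\le2tB$. For $R\ge1$, put $Y=(4t)^{1/p}R^2$. Markov's inequality, \eqref{eq:main} and \eqref{eq:box} give
\[
\begin{aligned}
\Prob(\rho(X_{t+1})>R)&\le\Prob(Y_t>Y)+\Prob\big(\rho(X_{t+1})>R,\ \theta_t\in\mc B(t,Y)\big)\\
&\le\frac{B}{2R^{2p}}+O(t^{3q}R^{4q})\,\pi(\rho>R).
\end{aligned}
\]
Multiply by $pR^{p-1}$ and integrate over $R\ge1$. Since $\pi(\rho^{p+4q})<\infty$, we obtain
\[
\mu_{t+1}\le B/2+C_p\,t^{3q},
\]
where $C_p$ does not depend on $t$ or $B$. Set $B_p=\max\{C_0^p,2C_p\}$. The claim holds at time $t_0$. If it holds up to time $t$, the last display with $B=B_pt^{3q}$ gives it at time $t+1$.

Finally, $\Prob(Y_{2n}>n^\epsilon)\le n^{-p\epsilon}\,\E[Y_{2n}^p]=O(n^{3q+1-p\epsilon})$, and $p$ is arbitrary.
\end{proof}

For the lower bound on $S_t$ we need a version of \eqref{eq:main} for time averages. For a non-adaptive chain, the argument below is the classical spectral method for deviation bounds~\cite{Lezaud,Wu}.

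\begin{lemma}\label{lem:deviation}
Let $t_0\le n<n'$, $a\ge-1$ and $\Gamma\ge4$. Let $K\subset\R^d$ and $F:\R^d\to[-1,1]$ be measurable, and let $G_n,\dots,G_{n'}\subset\Theta$ have volume at most $\nu$. Suppose that
\begin{equation}\label{eq:hyp}
\int Ff^2\,d\pi\le a\|f\|_\pi^2+\Gamma\,\langle f,(I-P_{k,\theta})f\rangle_\pi
\end{equation}
for all $n\le k<n'$, all $\theta\in G_k$, and all $f\in L^2(\pi)$ that vanish outside $K$. Then, for $y\ge0$,
\[
\Prob\Big(\sum_{k=n+1}^{n'}(F(X_k)-a)\ge y,\ \text{ and }(X_k,\theta_k)\in K\times G_k\text{ for }n\le k\le n'\Big)\le2C_0\,\nu\,e^{-y/\Gamma}.
\]
\end{lemma}
\begin{proof}
Define $V$ by $e^{-V}=1-(F-a)/\Gamma$. The right side is at least $1/2$, so $V$ is bounded, and $V\ge(F-a)/\Gamma$. Dividing \eqref{eq:hyp} by $\Gamma$ and rearranging gives
\[
\langle f,P_{k,\theta}f\rangle_\pi\le\langle f,e^{-V}f\rangle_\pi .
\]
Let $Q_{k,\theta}\triangleq\ind_Ke^{V/2}P_{k,\theta}\,e^{V/2}\ind_K$, where functions act by multiplication. This operator is self-adjoint and maps nonnegative functions to nonnegative functions. For $\theta\in G_k$, the last display with $f=\ind_Ke^{V/2}|g|$ shows that
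\[
|\langle g,Q_{k,\theta}\,g\rangle_\pi|\le\langle|g|,Q_{k,\theta}|g|\rangle_\pi\le\|g\|_\pi^2 .
\]
So $Q_{k,\theta}$ has norm at most one on $L^2(\pi)$.

Now consider the weights
\[
W_k\triangleq\prod_{j=n}^{k-1}e^{(V(X_j)+V(X_{j+1}))/2}\ \prod_{j=n}^{k}\ind\{(X_j,\theta_j)\in K\times G_j\},
\]
and let $\psi_k$ be the $\Lambda$-density of the measure $\E[W_k\ind\{(X_k,\theta_k)\in\cdot\,\}]$. It vanishes for $\theta\notin G_k$. By Lemma~\ref{lem:volume}, $\|\psi_n\|_{L^2(\Lambda)}\le C_0\sqrt\nu$. The computation in the proof of that lemma, with the weights included, gives
\[
0\le\psi_{k+1}(x,\Phi_k(x,\theta))\le[Q_{k,\theta}\,\psi_k(\cdot,\theta)](x).
\]
Square this inequality and integrate against $\Lambda$. The change of variables on the left preserves $\Lambda$, and the operator on the right is a contraction for each $\theta\in G_k$. Hence $\|\psi_{k+1}\|_{L^2(\Lambda)}\le\|\psi_k\|_{L^2(\Lambda)}$. By the Cauchy--Schwarz inequality,
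\[
\E[W_{n'}]=\int\psi_{n'}\,d\Lambda\le\sqrt\nu\,\|\psi_{n'}\|_{L^2(\Lambda)}\le C_0\nu .
\]
On the event in the statement,
\[
\Gamma\log W_{n'}\ge y+\tfrac12\big(F(X_n)-F(X_{n'})\big)\ge y-1 .
\]
Markov's inequality and $e^{1/\Gamma}\le2$ finish the proof.
\end{proof}

The next lemma is the inductive step for the lower bound. It shows that a small eigenvalue grows each time $t$ doubles. Fix $0<\epsilon\le1/(4d)$ and put $r_n=n^{-\epsilon}$. If $\log\pi$ is uniformly continuous, we may instead take $r_n=r_0$, where $r_0\in(0,1]$ is such that $\pi(y)\le2\pi(x)$ whenever $|y-x|\le r_0$. Let
\[
s_t\triangleq\sqrt{\lmin(S_t)},\qquad\beta\triangleq1/(160bd).
\]

\begin{lemma}\label{lem:growth}
Almost surely, $s_{2n}\ge2\min\{s_n,\beta r_n\}$ for all sufficiently large $n$.
\end{lemma}
\begin{proof}
Put $R=n^\epsilon$. For $1/n\le s\le\beta r_n$, consider the event
\[
\mc A_{n,s}\triangleq\{Y_{2n}\le R,\ s_n\ge s,\ s_{2n}<4s\}.
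\]
On this event, some unit vector $v$ satisfies $v^\top S_{2n}v<16s^2$. By \eqref{eq:monotone},
\[
\sum_{k=n+1}^{2n}\big(v^\top(X_k-M_{2n})\big)^2<32ns^2 .
\]
So at least half of these $n$ samples satisfy $|v^\top(X_k-M_{2n})|\le8s$. Replace $v$ by a point of a fixed $(s/R)$-net of the sphere, and $v^\top M_{2n}$ by a point of a fixed $s$-net of $[-R,R]$. Since $|X_k|\le R$, these samples all lie in one slab of half-width $10s$ from a deterministic family of at most $(3R/s)^{d+1}$ slabs.

Fix a slab $H$ in this family. On $\mc A_{n,s}$, for $n\le k\le2n$, we have $X_k\in K_R$. By \eqref{eq:monotone} and \eqref{eq:box}, we also have
\[
\theta_k\in G_k\triangleq\big\{(m,A)\in\mc B(2n,R):\ \tfrac12s^2I\preceq A/k\preceq4R^2I\big\}.
\]
Apply Lemma~\ref{lem:functional}(a) with $r=r_n$, $w=10s$, $\kappa=\sigma^2/200$ and $L=2(1+\sigma)R$. It gives \eqref{eq:hyp} with $F=\ind_H$, $a=1/4$ and
\[
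\Gamma=O\big((R/r_n)^d\big)=O(n^{2\epsilon d})=O(\sqrt n),
\]
uniformly in $s$ and $H$. We now use Lemma~\ref{lem:deviation} with $y=n/4$, and a union bound over the slabs. This gives $\Prob(\mc A_{n,s})\le Cn^Ce^{-\sqrt n/C}$ for a constant $C$ independent of $n$ and $s$.

There are $O(\log n)$ powers of two in $[1/n,\beta r_n]$. By Lemma~\ref{lem:moments} and the Borel--Cantelli lemma, almost surely for all large $n$ we have $Y_{2n}\le R$, and $\mc A_{n,s}$ fails for every such power $s$. Let $s$ be the largest power of two not exceeding $\min\{s_n,\beta r_n\}$. Since $s_n^2\ge1/(C_0n)$ by \eqref{eq:monotone}, we have $s\ge1/n$ for large $n$. Hence $s_{2n}\ge4s\ge2\min\{s_n,\beta r_n\}$.
\end{proof}

We can now prove the bounds that take the place of the safeguard.

\begin{theorem}[\textbf{Bounds on the Iterates}]\label{thm:bounded}
Let Assumption~\ref{ass:reg} hold. For every $d\ge1$, every $\sigma>0$, every initial state and every $\epsilon>0$, almost surely
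\[
t^{-\epsilon}I\preceq S_t\preceq t^{\epsilon}I\qquad\text{for all sufficiently large }t .
\]
If $\log\pi$ is uniformly continuous, then moreover $\liminf_{t}\lmin(S_t)\ge(\beta r_0)^2/2>0$ almost surely.
\end{theorem}
\begin{proof}
The upper bound follows from $\|S_t\|\le4Y_t^2$, Lemma~\ref{lem:moments} and the Borel--Cantelli lemma.

For the lower bound, consider the times $n=2^j$ that are large enough for Lemma~\ref{lem:growth} to apply. As long as $s_n<\beta r_n$, we have $s_{2n}\ge2s_n>0$. So $s_n\ge\beta r_n$ at one of these times, which is the base case. If $s_n\ge\beta r_n$, then $s_{2n}\ge2\beta r_n\ge\beta r_{2n}$. By induction, $s_n\ge\beta r_n$ at all later times $n=2^j$. For $n\le t\le2n$, \eqref{eq:monotone} then gives
\[
\lmin(S_t)\ge s_n^2/2\ge(\beta r_t)^2/2 .
\]
The first claim follows because the exponent in $r_t=t^{-\epsilon}$ can be taken arbitrarily small. The second follows by taking $r_t=r_0$.
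\end{proof}

In the second step, we return to Lemma~\ref{lem:deviation} with these bounds in hand.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:reg} and~\ref{ass:poincare} hold. For every initial state, every $f\in\mc L$ and every $\epsilon>0$, almost surely
\[
\frac1t\sum_{k=t_1}^{t}f(X_k)-\pi(f)=O(t^{-1/2+\epsilon}),\qquad|M_t-M^*|+\|S_t-S^*\|=O(t^{-1/2+\epsilon}).
\]
In particular, $S_t$ converges to the positive definite matrix $S^*$.
\end{theorem}
\begin{proof}
We prove a stronger statement about windows. Almost surely, for all large $n$ and all $n\le n_1<n_2\le2n$,
\begin{equation}\label{eq:window}
\Big|\sum_{k=n_1+1}^{n_2}\big(f(X_k)-\pi(f)\big)\Big|\le n^\epsilon\sqrt{n_2-n_1}.
\end{equation}
Put $R=n^{\epsilon/(d+5)}$. Let $\mc G_n$ be the event that $Y_{2n}\le R$ and that $\sigma^2S_k\succeq R^{-2}I$ and $|f(X_k)|\le R$ for all $n\le k\le2n$. By \eqref{eq:main} and \eqref{eq:box},
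\[
\Prob\Big(Y_{2n}\le R,\ \max_{n\le k\le2n}|f(X_k)|>R\Big)=O\big(n(nR^2)^q\big)\,\pi(|f|>R),
\]
which is negligible. Together with Lemma~\ref{lem:moments} and Theorem~\ref{thm:bounded}, this shows that almost surely $\mc G_n$ holds for all large $n$.

For any $F$ with $|F|\le1$, any $g\in L^2(\pi)$ and any $\delta>0$,
\begin{equation}\label{eq:cov}
\begin{aligned}
\int(F-\pi(F))\,g^2\,d\pi&=\int(F-\pi(F))\,\big(g^2-\pi(g)^2\big)\,d\pi\\
&\le4\|g\|_\pi\sqrt{\Var(g)}\le\delta\|g\|_\pi^2+\frac4\delta\Var(g).
\end{aligned}
\end{equation}
On $\mc G_n$, for $n\le k\le2n$, we have $X_k\in K_R$ and
\[
\theta_k\in G_k\triangleq\big\{(m,A)\in\mc B(2n,R):\ (\sigma R)^{-2}I\preceq A/k\preceq4R^2I\big\}.
\]
By \eqref{eq:cov} and Lemma~\ref{lem:functional}(b), condition \eqref{eq:hyp} holds for these sets with $a=\pi(F)+\delta$ and $\Gamma=4\Gamma_0/\delta$, where $1\le\Gamma_0=O(R^{2d+4})$.

Take $F=\pm f\ind\{|f|\le R\}/R$, $\Delta=n_2-n_1$ and $\delta=R^{d+3}/\sqrt\Delta$. If $\delta\le1$, Lemma~\ref{lem:deviation} with $y=\Delta\delta$ gives
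\[
\Prob\Big(\mc G_n,\ \sum_{k=n_1+1}^{n_2}\big(F(X_k)-\pi(F)\big)\ge2\Delta\delta\Big)=O\big((nR^2)^q\big)\exp\Big(-\frac{R^{2d+6}}{4\Gamma_0}\Big).
\]
If $\delta>1$, the event is empty. The bound is negligible, and it stays negligible after a union bound over $n_1$, $n_2$ and the sign. So, almost surely for large $n$, the left side of \eqref{eq:window} is at most
\[
2R^{d+4}\sqrt\Delta+n\,\pi\big(|f|\ind\{|f|>R\}\big)\le R^{d+5}\sqrt\Delta .
\]
This proves \eqref{eq:window}.

Summing \eqref{eq:window} over $n=2^j$ gives the first claim. Applied to the coordinates of $x$, that claim gives the bound on $M_t$. Finally, \eqref{eq:identity} with $z=0$ and the bound $0\le c_k-\frac k{k+1}\le\frac1{k+1}$ give
\[
S_t=\frac1t\sum_{k=t_0+1}^tX_k^{\otimes2}-M_t^{\otimes2}+O\Big(\frac{Y_t^2\log t}{t}\Big).
\]
The bound on $S_t$ follows from the first claim, applied to the entries of $x^{\otimes2}$, and from Lemma~\ref{lem:moments}.
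\end{proof}

\begin{remark}
The scale $\sigma$ is arbitrary, and the initial covariance can be any positive definite matrix. Positive definiteness is needed: if $M_{t_1}=X_{t_1}$ and $S_{t_1}$ is singular, the chain never leaves a proper affine subspace.
\end{remark}

\begin{remark}
The one-dimensional theorem of~\cite{Vihola} needs no moment condition and allows more general adaptation weights, so Theorem~\ref{thm:bounded} does not contain it. We use the moments of $\pi$ to absorb the volume factor in \eqref{eq:main}, and the weights $1/t$ to keep that factor polynomial.
\end{remark}

Theorem~\ref{thm:rate} lets us compare AM with the kernel $P_*\triangleq P_{\sigma^2S^*}$, which uses the true covariance. The next result shows that learning the covariance has no asymptotic cost. Its proof is in the Appendix.

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{ass:reg} and~\ref{ass:poincare} hold. For every initial state, the law of $X_t$ converges to $\pi$ in total variation. Moreover, for every $f\in\mc L$ with $\pi(f)=0$,
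\[
\frac1{\sqrt t}\sum_{k=t_1}^tf(X_k)\ \Longrightarrow\ N\Big(0,\ \pi(f^2)+2\sum_{j\ge1}\langle f,P_*^jf\rangle_\pi\Big).
\]
\end{theorem}

The argument of this section has three parts.
\begin{itemize}
\item \textbf{Step 1.} Reversibility and volume preservation bound the effect of adaptation by the volume available to the parameter (Lemmas~\ref{lem:volume} and~\ref{lem:deviation}).
\item \textbf{Step 2.} An induction on the moments of all past samples makes this volume polynomial. A second induction, over dyadic times, bounds the smallest eigenvalue from below.
\item \textbf{Step 3.} With both bounds known, the estimate of Step 1 gives the convergence rate.
\end{itemize}

\textbf{Comments on the analysis.} The two-step plan and the induction on moments in Lemma~\ref{lem:moments} are adapted from~\cite{Mitra}. That paper points out that the induction suits updates that depend on many past iterates, and AM depends on its entire history. Dealing with parameter bounds that deteriorate like $t^\epsilon$ is also the strategy of~\cite{SV10}, where the bounds come from drift conditions that use $\varepsilon_0>0$. Invariant measures of product form are known for certain self-repelling diffusions~\cite{BG17}. We have not seen such a measure used for adaptive Markov chain Monte Carlo, or combined with the spectral method as in Lemma~\ref{lem:deviation}. Its advantage is that the proofs of Theorems~\ref{thm:bounded} and~\ref{thm:rate} never compare the kernels used at two different times.

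\section{Applications of the Analysis Technique}\label{sec:applications}
We first verify the assumptions for standard targets, and then turn to other adaptation rules.

\medskip
$\bullet$ \textbf{Targets with Exponential or Lighter Tails.} Let $\pi=e^{-U}$ with $U\in C^2$. Suppose that $|\nabla U|$ grows at most polynomially and that $\liminf_{|x|\to\infty}x^\top\nabla U(x)/|x|>0$. The second condition implies exponential tails and the Poincar\'e inequality $\Var(g)\le C\int|\nabla g|^2d\pi$, and it holds whenever $U$ is convex~\cite{BBCG}. Both assumptions then hold with $\rho(x)=(1+|x|)^k$ for large $k$ and $b$. This class contains all nondegenerate Gaussians, their finite mixtures, and logistic regression posteriors with Gaussian priors. Both assumptions are preserved if $\pi$ is multiplied by a measurable function bounded above and away from zero, so the target need not be continuous.

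\medskip
$\bullet$ \textbf{Curved and Heavier-Tailed Targets.} Let $\pi$ be the image of $N(0,I)$ under a diffeomorphism $\Psi$. The Gaussian Poincar\'e inequality and the chain rule give
\[
\Var(g)\le\int\|D\Psi(\Psi^{-1}(x))\|^2\,|\nabla g(x)|^2\,\pi(dx).
\]
For the banana-shaped densities used as tests in~\cite{HST}, both $\Psi$ and $\Psi^{-1}$ are polynomial, and $\rho(x)=(1+|x|)^k$ works again. For Neal's funnel~\cite{Neal}, we have $\Psi(z)=(3z_1,e^{3z_1/2}z_2,\dots,e^{3z_1/2}z_d)$. Here $\rho(x)=(1+|x|)^2e^{|x_1|}$ has all moments and dominates $|\nabla\log\pi|$ and $\|D\Psi\circ\Psi^{-1}\|$ up to a constant, so both assumptions hold. The funnel has no exponential moment, so RWM is not geometrically ergodic for it~\cite{JH00}.

\medskip
$\bullet$ \textbf{Other Adaptation Rules.} The proofs of Theorems~\ref{thm:bounded} and~\ref{thm:rate} use the proposal covariance only through bounds on its extreme eigenvalues. They hold unchanged if $\sigma^2S_t$ is replaced by any measurable function $\Sigma_t$ of $(t,M_t,S_t)$ that satisfies
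\[
C^{-1}\lmin(S_t)\,I\preceq\Sigma_t\preceq C(1+\|S_t\|)\,I .
\]
Examples are the diagonal of $\sigma^2S_t$ and the regularized choice $\sigma^2(S_t+\varepsilon_0I)$.

More generally, Lemmas~\ref{lem:volume} and~\ref{lem:deviation} use only that the kernels in \eqref{eq:joint} are reversible and that the parameter update is a volume-preserving bijection. This gives the following bound on an arbitrary state space.

\begin{theorem}\label{thm:general}
Let $\pi$ be a probability measure, and let $P_{t,\theta}$, for $t\ge0$ and $\theta\in\R^q$, be a measurable family of $\pi$-reversible kernels. Suppose that $\Var(f)\le\Gamma_0\langle f,(I-P_{t,\theta})f\rangle_\pi$ for all $t$, $\theta$ and $f\in L^2(\pi)$, where $\Gamma_0\ge1$. Let $h$ be measurable with values in $[0,1]^q$, and let
\[
X_{t+1}\sim P_{t,\theta_t}(X_t,\cdot),\qquad\theta_{t+1}=\theta_t+h(X_{t+1}).
\]
Suppose that $X_0$ has density at most $C_0$ with respect to $\pi$, and that $\theta_0$ is independent of $X_0$ and uniform on $[0,1]^q$. Then, for measurable $F$ with $|F|\le1$ and for $0<\delta\le1$,
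\[
\Prob\Big(\frac1n\sum_{k=1}^nF(X_k)\ge\pi(F)+2\delta\Big)\le2C_0(n+1)^q\exp\Big(-\frac{n\delta^2}{4\Gamma_0}\Big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:deviation} on the interval $[0,n]$, with $K$ the whole space and $G_k=[0,n+1]^q$. By \eqref{eq:cov}, condition \eqref{eq:hyp} holds with $a=\pi(F)+\delta$ and $\Gamma=4\Gamma_0/\delta$. Take $y=n\delta$.
\end{proof}

\textbf{Main Takeaway.} The standard theory of adaptive samplers asks that successive kernels become close to each other, at least on average~\cite{RR07,LV24}. In Theorem~\ref{thm:general}, the kernel may change completely at every step. If it is selected from a finite-dimensional running sum, adaptation costs only a polynomial factor in the tail bound.

\section{Conclusion}
We proved that, in every dimension and under Assumptions~\ref{ass:reg} and~\ref{ass:poincare}, the Adaptive Metropolis algorithm converges without a covariance lower bound, and is asymptotically as efficient as the random walk that uses the true covariance. The following cases are not covered by our proof.
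\begin{enumerate}
\item Targets with a hard boundary, such as the uniform law on a polytope, violate Assumption~\ref{ass:reg}. Near a vertex, a thin proposal can be rejected almost always, and Lemma~\ref{lem:functional}(a) fails.
\item We assumed that all moments are finite. It is natural to ask whether a finite second moment suffices for $S_t\to S^*$.
\item For adaptation weights $t^{-\gamma}$ with $\gamma<1$, the volume factor is exponential in $t^{1-\gamma}$. Handling it would require a sharper form of Lemma~\ref{lem:moments}.
\end{enumerate}

\appendix
\section{Omitted Proofs}
\noindent\textbf{Proof of Lemma~\ref{lem:start}.} We first show that the chain moves infinitely often. Suppose that it stays at $x$ from some time on. Along this path $S_t$ remains bounded. So each proposal falls within $1/\rho(x)$ of $x$ with probability bounded below, and is then accepted with probability at least $1/b$. The path therefore has probability zero. Hence we can choose $t_0$ such that, with probability at least $1-\delta/2$, there are at least $d+2$ moves by time $t_0$.

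Fix $j\ge d+2$ and times $t_1<\tau_1<\dots<\tau_j\le t_0$. Consider the event that these are exactly the times $k\le t_0$ with $X_k\ne X_{k-1}$. Put $u_i=X_{\tau_i}-M_{\tau_i-1}$. Each proposal has a conditional density given the past, so the law of $(u_1,\dots,u_j)$ restricted to this event is absolutely continuous. While the chain stays at $X_{\tau_i}$, we have $X_{\tau_i}-M_k=\frac{\tau_i-1}{k}u_i$. It follows that
\[
M_{t_0}=M'+\sum_{i=1}^jv_iu_i,\qquad t_0S_{t_0}=A'+\sum_{i=1}^jw_iu_i^{\otimes2},\qquad X_{t_0}-M_{t_0}=(1-v_j)u_j,
\]
with deterministic $M'$, $A'$, $v_i\in(0,1)$ and $w_i>0$.

Consider the polynomial map $(u_1,\dots,u_j)\mapsto(u_j,\sum_iv_iu_i,\sum_iw_iu_i^{\otimes2})$. Take a point with $u_1=0$ and $u_{1+l}=e_l$ for $1\le l\le d$, where $e_l$ are the standard basis vectors. The derivative there is onto. Indeed, varying $u_1$ changes only the second component, and changes it arbitrarily. Varying $u_{1+l}$ in the direction $z$ changes the third component by a positive multiple of $ze_l^\top+e_lz^\top$, and these matrices span the symmetric matrices. Varying $u_j$ changes the first component arbitrarily. A nonzero polynomial vanishes only on a null set, so the map is a submersion almost everywhere. It therefore sends absolutely continuous measures to absolutely continuous measures.

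Sum over the choices of move times, and recall that $\pi>0$. We find that the law of $(X_{t_0},\theta_{t_0})$ has a part of mass at least $1-\delta/2$ with a density with respect to $\Lambda$. Restrict this part to the set on which the density, $\rho(X_{t_0})$, $|M_{t_0}|$, $\|S_{t_0}\|$ and $\|S_{t_0}^{-1}\|$ are below a large constant. The remaining mass is at least $1-\delta$, and normalizing gives a regular start.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:functional}.} Let $u_\ell$ be the uniform density on the ball of radius $\ell$ about the origin, and define
\[
\mc D_\ell(f)\triangleq\iint(f(x+z)-f(x))^2\,\pi(x)\,u_\ell(z)\,dz\,dx .
\]
Let $r$ be as in part (a); the value $r=1/R$ is always admissible. We claim that if $N\ge1$, $\ell\le r/2$ and $\Sigma\succeq(\ell/N)^2I$, then
\begin{equation}\label{eq:compare}
\mc D_\ell(f)\le C(d,b,N)\,(L/r)^d\,\mc E_\Sigma(f).
\end{equation}
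Let $\lambda_i^2$ be the eigenvalues of $\Sigma$, with $\lambda_i>0$. Let $T$ be the centered ellipsoid whose axes are the eigenvectors of $\Sigma$ and whose semi-axes are $a_i=\min\{N\lambda_i,r/2\}\ge\ell$. Put
\[
J(x,x')=(f(x)-f(x'))^2\min\{\pi(x),\pi(x')\},\qquad\bar J(y)=\int J(x,x+y)\,dx .
\]
Take $|z|\le\ell$ and $y\in T$. If $f(x+z)\ne f(x)$, then $x$ or $x+z$ lies in $K_R$. The points $x$, $x+z$ and $x+y$ are pairwise within distance $r$, so their densities then agree up to a factor $b^2$. Thus, in all cases,
\[
(f(x+z)-f(x))^2\,\pi(x)\le2b^2\big(J(x,x+y)+J(x+z,x+y)\big).
\]
Integrate over $x$, and average over $z$ and over $y\in T$. Since $y-z\in2T$, we obtain
\[
\mc D_\ell(f)\le\frac{4b^2}{|T|}\int_{2T}\bar J(y)\,dy,
\]
where $|T|$ is the volume of $T$. For $y\in2T$ we have $y^\top\Sigma^{-1}y\le4N^2$. Also, $a_i/\lambda_i\ge r/(2L)$. Hence $|T|\,\varphi_\Sigma(y)\ge c(d,N)(r/L)^d$ on $2T$, for some $c(d,N)>0$. As $\mc E_\Sigma(f)=\frac12\int\bar J\varphi_\Sigma$, this proves \eqref{eq:compare}.

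\emph{Part (a).} Take $\ell=8bdw\le r/2$. Start from
\[
f(x)^2\le2f(x+z)^2+2(f(x+z)-f(x))^2,
\]
and integrate against $\pi(x)u_\ell(z)$ over $x\in H\cap K_R$ and all $z$. In this range $\pi(x)\le b\,\pi(x+z)$. A slab of half-width $w$ contains at most a fraction $dw/\ell$ of any ball of radius $\ell$, because the ball contains the double cone over its equatorial section. Therefore
\[
\int_Hf^2\,d\pi\le\frac{2bdw}{\ell}\|f\|_\pi^2+2\mc D_\ell(f)=\tfrac14\|f\|_\pi^2+2\mc D_\ell(f).
\]
Now apply \eqref{eq:compare} with $N=\max\{1,8bd/\sqrt\kappa\}$.

\emph{Part (b).} Take $r=1/R$, $\ell=1/(2R)$ and $N=1$. The bounded set $K_R$ is covered by finitely many balls of radius $1/R$ centered in $K_R$. So $\pi$ is bounded below on $K_R$, and $f$ is Lebesgue integrable. Let $\chi$ be a smooth probability density with $\chi+\ell|\nabla\chi|\le C(d)u_\ell$, and put $g(x)=\int f(x+z)\chi(z)\,dz$. This function is smooth and compactly supported. Since $\int\chi=1$ and $\int\nabla\chi=0$, the Cauchy--Schwarz inequality gives
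\[
(g(x)-f(x))^2+\ell^2|\nabla g(x)|^2\le C'(d)\int(f(x+z)-f(x))^2u_\ell(z)\,dz .
\]
If $\nabla g(x)\ne0$, then $x$ is within $\ell$ of a point of $K_R$, so $\rho(x)\le bR$. By Assumption~\ref{ass:poincare},
\[
\Var(f)\le2\Var(g)+2\|f-g\|_\pi^2\le C(d,b)\,(R/\ell)^2\,\mc D_\ell(f).
\]
Combining this with \eqref{eq:compare} proves the claim.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:clt}.} We use two standard tools: weak Poincar\'e inequalities~\cite{RW01}, and the martingale decomposition based on the Poisson equation~\cite{AM06}.

\emph{Mixing of $P_*$.} The operator $P_*$ is positive semidefinite, as observed in~\cite{Baxendale}. Indeed, rejections contribute a nonnegative term to $\langle h,P_*h\rangle_\pi$, and $\min\{\pi(x),\pi(y)\}\varphi_\Sigma(x-y)$ is a product of positive semidefinite kernels. Hence $\Var(P_*h)\le\Var(h)-\mc E_*(h)$, where $\mc E_*$ is the Dirichlet form of $P_*$.

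Let $|h|\le1$, and let $R$ be large. Apply Lemma~\ref{lem:functional}(b) to $h\ind_{K_R}$, and use $\mc E_*(h\ind_{K_R})\le2\mc E_*(h)+4\pi(\rho>R)$. With $1\le\Gamma_0=O(R^{d+4})$, this gives
\[
\Var(h)\le4\Gamma_0\,\mc E_*(h)+10\Gamma_0\,\pi(\rho>R).
\]
The same inequality applies to each $P_*^jh$. Iterating, we get
\[
\Var(P_*^jh)\le e^{-j/(4\Gamma_0)}+10\Gamma_0\,\pi(\rho>R).
\]
The choice $R=j^{1/(2d+8)}$ shows that $\zeta_j\triangleq\sup_{|h|\le1}\Var(P_*^jh)$ is negligible in $j$.

\emph{Total variation.} Let $j=\lfloor t^{1/4}\rfloor$. Run a $P_*$-chain from $X_{t-j}$, and couple it maximally with AM at each step for as long as the two agree. For $S$ near $S^*$, the kernels $P_{\sigma^2S}(x,\cdot)$ and $P_*(x,\cdot)$ differ by $O(\|S-S^*\|)$ in total variation, uniformly in $x$, because their proposals do. So the chains separate by time $t$ with probability at most
\[
\Prob\big(\|S_k-S^*\|>k^{-1/3}\text{ for some }k\ge t-j\big)+O(jt^{-1/3}).
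\]
This tends to zero by Theorem~\ref{thm:rate}. Next, the event $\{Y_{t-j}\le t\}$ has probability tending to one. By \eqref{eq:main} and \eqref{eq:box}, the law of $X_{t-j}$ restricted to this event has a $\pi$-density $h=O(t^{3q})$. After $j$ steps of $P_*$, this density becomes $P_*^jh$, and
\[
\|P_*^jh-\pi(h)\|_\pi=O\big(t^{3q}\sqrt{\zeta_j}\big)\to0 .
\]
Since $\pi(h)\to1$, the first claim follows.

\emph{Central limit theorem.} Truncating $f$ at level $j$ gives, for $p\ge2$,
\[
\|P_*^jf\|_{L^p(\pi)}\le2j\,\zeta_j^{1/p}+2\|f\ind\{|f|>j\}\|_{L^p(\pi)},
\]
which is negligible. So $g\triangleq\sum_{j\ge0}P_*^jf$ belongs to $\mc L$, and $f=g-P_*g$. Null sets play no role here, by Lemma~\ref{lem:volume}. Writing $P_k=P_{\sigma^2S_k}$, we have
\begin{equation}\label{eq:decomp}
\sum_{k=t_0}^{t-1}f(X_k)=\underbrace{\sum_{k=t_0}^{t-1}\big(g(X_{k+1})-P_kg(X_k)\big)}_{T_1}+\underbrace{\sum_{k=t_0}^{t-1}(P_k-P_*)g(X_k)}_{T_2}+g(X_{t_0})-g(X_t).
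\end{equation}
Fix a small $\epsilon>0$. By \eqref{eq:window} with windows of length one, $h(X_k)=O(k^\epsilon)$ almost surely for each $h\in\mc L$. In particular, the last two terms of \eqref{eq:decomp} are $o(\sqrt t)$.

For $S$ in a small ball $\mc U$ about $S^*$, the density $\varphi_{\sigma^2S}$ and its first two derivatives in $S$ are bounded by a constant times $\varphi_{2\sigma^2S^*}$. For $h\in\mc L$, put $h^\sharp\triangleq|h|+P_{2\sigma^2S^*}|h|\in\mc L$. Apply Taylor's theorem to
\[
P_{\sigma^2S}h(x)=h(x)+\int(h(x+z)-h(x))\min\Big\{1,\frac{\pi(x+z)}{\pi(x)}\Big\}\varphi_{\sigma^2S}(z)\,dz .
\]
This gives a matrix-valued function $h'$ with $\|h'\|=O(h^\sharp)$ such that, for $S\in\mc U$,
\begin{equation}\label{eq:taylor}
|P_{\sigma^2S}h|=O(h^\sharp),\qquad(P_{\sigma^2S}-P_*)h=\operatorname{tr}\big((S-S^*)h'\big)+O\big(\|S-S^*\|^2h^\sharp\big).
\end{equation}
We take $h'$ symmetric. Then $\pi(h')=0$, because every $P_{\sigma^2S}$ preserves $\pi$.

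Consider $T_2$. By Theorem~\ref{thm:rate}, $S_k\in\mc U$ for all large $k$, and the remainders in \eqref{eq:taylor} sum to $O(t^{3\epsilon})$. For the linear terms, cut each interval $(n,2n]$ with $n=2^j$ into $O(n^{2/3})$ blocks of length at most $n^{1/3}$. In each block, replace $S_k$ by its value at the start of the block. Since $\|S_{k+1}-S_k\|=O(Y_{k+1}^2/k)=O(k^{-1+\epsilon})$, the total error on $(n,2n]$ is $O(n^{1/3+2\epsilon})$. After this replacement, Theorem~\ref{thm:rate} and \eqref{eq:window}, applied to the entries of $g'$, bound each full or partial block by $O(n^{-1/2+\epsilon}\,n^{1/6+\epsilon})$. Hence $T_2=O(t^{1/3+2\epsilon})=o(\sqrt t)$ almost surely.

For $T_1$, let $\xi_{k+1}$ be its $k$-th term multiplied by the indicator of $\{S_k\in\mc U,\ (g^4)^\sharp(X_k)\le\sqrt k\}$. Almost surely, this changes only finitely many terms. The $\xi_{k+1}$ are martingale differences, and $\E[\xi_{k+1}^4]=O(\sqrt k)$ by \eqref{eq:taylor}. So $t^{-2}\sum_{k<t}\E[\xi_{k+1}^4]\to0$, which implies the Lindeberg condition. Put $v\triangleq P_*(g^2)-(P_*g)^2\in\mc L$. By \eqref{eq:taylor} and Theorem~\ref{thm:rate}, the conditional variance of $\xi_{k+1}$ is $v(X_k)+O(k^{-1/2+3\epsilon})$, and the averages of these variances converge almost surely to $\pi(v)$. The martingale central limit theorem~\cite[Corollary 3.1]{HH80} gives $T_1/\sqrt t\Rightarrow N(0,\pi(v))$. Finally,
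\[
\pi(v)=\|g\|_\pi^2-\|P_*g\|_\pi^2=\langle f,2g-f\rangle_\pi,
\]
which is the stated variance.\qed

\begin{thebibliography}{99}\small
\bibitem{HST} H.~Haario, E.~Saksman, and J.~Tamminen. An adaptive Metropolis algorithm. \emph{Bernoulli}, 7(2), 2001.
\bibitem{AM06} C.~Andrieu and \'E.~Moulines. On the ergodicity properties of some adaptive MCMC algorithms. \emph{Ann. Appl. Probab.}, 16(3), 2006.
\bibitem{AF10} Y.~Atchad\'e and G.~Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. \emph{Bernoulli}, 16(1), 2010.
\bibitem{SV10} E.~Saksman and M.~Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. \emph{Ann. Appl. Probab.}, 20(6), 2010.
\bibitem{FMP11} G.~Fort, \'E.~Moulines, and P.~Priouret. Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. \emph{Ann. Statist.}, 39(6), 2011.
\bibitem{ATV15} C.~Andrieu, V.~B.~Tadi\'c, and M.~Vihola. On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. \emph{Ann. Appl. Probab.}, 25(1), 2015.
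\bibitem{RR09} G.~O.~Roberts and J.~S.~Rosenthal. Examples of adaptive MCMC. \emph{J. Comput. Graph. Statist.}, 18(2), 2009.
\bibitem{BRR11} Y.~Bai, G.~O.~Roberts, and J.~S.~Rosenthal. On the containment condition for adaptive Markov chain Monte Carlo algorithms. \emph{Adv. Appl. Stat.}, 21(1), 2011.
\bibitem{RR07} G.~O.~Roberts and J.~S.~Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{J. Appl. Probab.}, 44(2), 2007.
\bibitem{LV24} P.~Laitinen and M.~Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv preprint, 2024.
\bibitem{Vihola} M.~Vihola. Can the Adaptive Metropolis algorithm collapse without the covariance lower bound? \emph{Electron. J. Probab.}, 16, 2011.
\bibitem{Mitra} A.~Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv preprint, March 2024.
\bibitem{LSBV26} Y.~Li, M.~Schmidt, R.~Babanezhad, and S.~Vaswani. Towards parameter-free temporal difference learning. arXiv:2603.02577, 2026.
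\bibitem{LO26} W.-C.~Lee and F.~Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981, 2026.
\bibitem{Lezaud} P.~Lezaud. Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.}, 8(3), 1998.
\bibitem{Wu} L.~Wu. A deviation inequality for non-reversible Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36(4), 2000.
\bibitem{BG17} M.~Bena\"im and C.-E.~Gauthier. Self-repelling diffusions on a Riemannian manifold. \emph{Probab. Theory Related Fields}, 169, 2017.
\bibitem{BBCG} D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case. \emph{Electron. Commun. Probab.}, 13, 2008.
\bibitem{Neal} R.~M.~Neal. Slice sampling. \emph{Ann. Statist.}, 31(3), 2003.
\bibitem{JH00} S.~F.~Jarner and E.~Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.}, 85(2), 2000.
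\bibitem{RW01} M.~R\"ockner and F.-Y.~Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185(2), 2001.
\bibitem{Baxendale} P.~H.~Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.}, 15(1B), 2005.
\bibitem{HH80} P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}
\end{document}
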